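# VTOL-UAV Tracking from One Landmark Bearing, up to a Rotation about the Vertical, and the Sharp Accuracy of Camera-Only Hovering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Vertical Take-Off and Landing Unmanned Aerial Vehicle (VTOL-UAV) that loses its inertial sensors and GPS may be left with only the directions to a few landmarks. This paper proves that one direction suffices, up to a rotation about the vertical through the landmark. The vehicle is a non-planar rigid body with known applied thrust and torque, whose mass and inertia lie in a known compact set. Its camera is at the center of mass and has an unrestricted field of view. An explicit torque probe, arbitrarily weak and short, makes one bearing determine the mass, the inertia, and the state up to that rotation. The resulting controller respects actuator limits and tracks, in the same sense, every strictly feasible trajectory that is bounded with all its derivatives and stays away from the landmarks. Without perturbations it converges exponentially from every initial state not located at a landmark. Under noise and disturbances of known, sufficiently small size $\varepsilon$, the ultimate error is $O(\varepsilon^{1/2-\eta})$ for every $\eta>0$, and $O(\sqrt\varepsilon)$ for analytic quasi-periodic trajectories. At hover, the best ultimate error of any causal controller has exact order $\sqrt\varepsilon$ or $\varepsilon$, according to an explicit condition on the landmarks. The observer solves a nonconvex fit, and the results are theoretical.

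## I. Introduction

Global tracking for VTOL-UAVs with saturated inputs is available when the state is measured [2]. Hashim [1] asked how to keep flying when both the gyroscope and GPS fail, and proposed an observer-based controller that measures neither angular nor linear velocity. That design needs the mass and the inertia. It also needs the complete pose at every instant, obtained for example from the body-frame positions of three non-collinear landmarks. A monocular camera, however, reports only directions, and it may see too few of them to compute a pose. How little can a vehicle without inertial sensors see and still be controlled, and how accurately can it then fly?

With a gyroscope and an accelerometer, monocular estimation has a linear structure, which gives closed-form solutions [3] and global observers [4]. Without a gyroscope, Magnis and Petit [5] estimate angular velocity from one constant inertial direction. Their result is local, and assumes known inertia of limited asymmetry and persistent excitation. A landmark bearing is harder to use, because the unknown translation also moves it. De Croon et al. [6] showed that attitude is locally observable from optic flow and a motion model, in principle without rate measurements, and that observability is lost at hover. Hagenaars et al. [7] replaced inertial sensors experimentally by a learned visual estimator. To our knowledge, neither global identifiability from one bearing alone nor the optimal accuracy of bearing-only hovering has been established.

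General theory provides universal distinguishing inputs [8], and output feedbacks that alternate observation with steering or perturb a state feedback [9]–[12]. It does not decide whether this vehicle is observable, or what accuracy is achievable. We borrow the alternating architecture from [9]–[11] and the windowed fit from moving-horizon estimation [13]. Creating measurements by signal injection is also an established idea [14].

*Contributions.* Under Assumptions 1 and 2 below, the following is proved.

1. One explicit probe makes one bearing determine the mass, the inertia, and the state up to a vertical rotation, with a Lipschitz inverse on compact sets. A second landmark off the vertical removes the rotation. The loss of conditioning as the probe weakens is quantified (Theorem 1).
2. A bounded-input controller tracks in this sense from every initial state not located at a landmark. The desired trajectory need not be exciting, and error bounds hold under small perturbations of known size (Theorem 2).
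3. For every landmark configuration, the optimal hovering error is determined up to constants as $\varepsilon\to0$. It is $\sqrt\varepsilon$ for critical configurations, which include every single landmark, and $\varepsilon$ otherwise (Theorem 3).
4. With one landmark, every controller that converges to exact hover can be driven to infinity by arbitrarily small perturbations (Proposition 1).

*Structure.* Sections II and III give the preliminaries and the problem. Section IV presents the observer, and Section V the controller. Section VI determines the hovering accuracy. Section VII lists the implementation steps, and Section VIII concludes.

## II. Preliminaries

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, with $e_3$ along gravity, and $[v]_\times w=v\times w$. The Euclidean and Frobenius norms are written $|\cdot|$. Positive constants $C$ may change from line to line.

We use the Landau–Kolmogorov inequality on a compact interval:
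$$\|f\|_{C^k}\le C\|f\|_{C^0}^{1-k/r}\|f\|_{C^r}^{k/r},\qquad k<r. \tag{1}$$
Analytic families admit a bound without loss of exponent. The argument is the Bautin-ideal method; compare [15].

**Lemma 1.** Let $W$ be a compact subset of a real-analytic manifold, and let $f(s,w)$ be real analytic near $[0,s_0]\times W$, with $s_0>0$. For each $k$ there are a finite set $S\subset[0,s_0]$ and a constant $C$ such that
$$|\partial_s^kf(0,w)|\le C\max_{s\in S}|f(s,w)|\qquad\text{for all }w\in W.$$

*Proof.* Fix $w_0\in W$. The analytic germs at $w_0$ form a Noetherian local ring $\mathcal O$ with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the components of $f(s,\cdot)$, $s\in[0,s_0]$. Finitely many values of $s$ generate it.

The class of a germ in the finite-dimensional space $\mathcal O/(I+\mathfrak m^r)$ is a linear function of finitely many derivatives at $w_0$. For the components of $f(s,\cdot)$ this class vanishes for all $s$. Differentiating in $s$ shows that the components of $\partial_s^kf(0,\cdot)$ lie in $\bigcap_r(I+\mathfrak m^r)$, which equals $I$ by Krull's intersection theorem. This gives the inequality near $w_0$. A finite cover of $W$ completes the proof. ∎

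## III. Problem Formulation and Measurements

The state is $X=(R,\Omega,P,V)\in\mathcal M=\mathbb{SO}(3)\times\mathbb R^9\subset\mathbb R^{18}$, consisting of attitude, angular velocity, position and linear velocity. The input $u=(\Im,\mathcal T)$ consists of thrust and torque. The parameter $\theta=(m,J)$ consists of mass and inertia. We use the model of [1] with disturbances $d_1,d_2$:
$$\begin{aligned}\dot R&=-[\Omega]_\times R,& J\dot\Omega&=J\Omega\times\Omega+\mathcal T+d_1,\\ \dot P&=V,&\dot V&=ge_3-\tfrac{\Im}{m}R^\top e_3+d_2.\end{aligned} \tag{2}$$
A solution is called a *flight*.

### A. Bearing measurements

There are $N\ge1$ known landmarks $p_j$, and the origin is placed at $p_1=0$. The only measurements are
$$\bar y_j=y_j+n_j,\qquad y_j=z_j/|z_j|,\qquad z_j=R(p_j-P), \tag{3}$$
with $y_j=0$ when $z_j=0$. The perturbations have *size* $\varepsilon\in[0,1]$ if they are measurable and $|d_1|,|d_2|,|n_j|\le\varepsilon$ at all times. Let $\mathcal M_0$ be the set of states with $P\ne p_j$ for all $j$.

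**Assumption 1 (Vehicle).** The parameter lies in a known compact set $\Theta$. On $\Theta$, $m>0$, and both $J$ and
$$D=\operatorname{Tr}(J)\mathbf I_3-2J$$
are symmetric positive definite. Inputs are restricted to a compact set $\mathcal U\subset(0,\infty)\times\mathbb R^3$ whose interior contains $(mg,0)$ for every $\theta\in\Theta$.

For a physical body $D=2\int xx^\top dm$, so the condition on $D$ excludes only bodies contained in a plane.

**Assumption 2 (Desired trajectory).** The trajectory $X_d(t)$, $t\ge0$, is smooth, bounded with all its derivatives, and at positive distance from the landmarks. For each $\theta\in\Theta$ it is an unperturbed flight. Its inputs
$$u_d^\theta=\big(m\,e_3^\top R_d(ge_3-\dot V_d),\ J\dot\Omega_d-J\Omega_d\times\Omega_d\big)$$
lie in a fixed compact subset of the interior of $\mathcal U$.

We call $X_d$ *analytic quasi-periodic* if $X_d(t)=\Xi(\mu t)$ for a real-analytic map $\Xi$ on a torus and a frequency vector $\mu$. Hover and all analytic periodic flights are of this kind.

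### B. Symmetry

Let $G$ be the group of maps $x\mapsto Qx+v$, where $Q$ is a rotation about $e_3$. It acts isometrically by
$$(R,\Omega,P,V)\mapsto(RQ^\top,\Omega,QP+v,QV),$$
and it maps unperturbed flights to unperturbed flights with the same input.

Let $H\subset G$ be the subgroup fixing every landmark. It is the circle of rotations about the vertical through $p_1$ if all landmarks lie on that line, and it is trivial otherwise. The flights from $X$ and $hX$, $h\in H$, have identical bearings, so no controller can separate them. Errors are therefore measured by
$$\operatorname{dist}(X,X')=\min_{h\in H}|X-hX'|.$$
With one landmark, this still controls range, altitude, tilt, angular velocity and body-frame linear velocity.

Since $|J\Omega|$ and $|V|$ grow at most linearly, flights with inputs in $\mathcal U$ exist for all time. Gronwall's inequality gives the following fact.

**(G)** On time intervals of bounded length, flights from a compact set remain in a compact set. They depend in a Lipschitz way on initial state, parameter, input and disturbance. If one of two compared flights is unperturbed, the same holds with states compared by $\operatorname{dist}$.

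## IV. Observer Design

### A. The probe

Given a smooth nominal input $u_0$ and an amplitude $a$, apply on $[0,1]$
$$u=u_0+a(0,\psi),\qquad\psi(t)=(t^{\beta_1},t^{\beta_2},t^{\beta_3})^\top,\qquad(\beta_1,\beta_2,\beta_3)=\left(\tfrac1{13},\tfrac4{13},\tfrac6{13}\right). \tag{4}$$
The nine numbers $\beta_i$ and $\beta_i+\beta_k$, $i\le k$, are distinct and lie in $(0,1)$. This separates the leading responses to the probe from each other and from the nominal motion.

Fix $u_h=(m_0g,0)$, where $m_0$ is any mass occurring in $\Theta$. Fix $a_*\in(0,1]$ so that (4) stays in $\mathcal U$ whenever $a\le a_*$ and $u_0$ is $u_h$ or a time shift of some $u_d^\theta$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $K\subset\mathcal M_0$ be compact, and let $T>0$ be any sufficiently small time. Consider unperturbed flights from $X,\hat X\in K$, with parameters $\theta,\hat\theta\in\Theta$ and the same input (4). Put
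$$\Delta=\max_j\sup_{0\le t\le T}|y_j(t)-\hat y_j(t)|.$$

(i) Let $u_0=u_h$. For each $a\in(0,a_*]$ there is $C$ such that
$$\operatorname{dist}(X,\hat X)+|\theta-\hat\theta|\le C\Delta.$$

(ii) Let $\hat\theta=\theta$ and $u_0=u_d^\theta(t_0+\cdot)$. For each $\eta>0$ there is $C$, independent of $a\in(0,a_*]$ and $t_0\ge0$, such that
$$\operatorname{dist}(X,\hat X)\le C\,a^{-1-\eta}\Delta.$$
If $X_d$ is analytic quasi-periodic, this holds with $\eta=0$.

The constants are uniform over $K$ and $\Theta$.

To prepare the proof, fix a landmark $p$ and drop its index. Factor its bearing as
$$y=\Phi\ell,\qquad\Phi(t)=R(t)R(0)^\top,\qquad\ell=q/|q|,\qquad q(t)=mR(0)(p-P(t)).$$
Integrating (2) gives $q=\pi+F$, where
$$\begin{aligned}\pi(t)&=mR(0)\big(p-P(0)-tV(0)-\tfrac12gt^2e_3\big),\\ F(t)&=\int_0^t(t-\tau)\,\Im(\tau)\,\Phi(\tau)^\top e_3\,d\tau.\end{aligned} \tag{5}$$
For a given input, $\Phi$ and $F$ depend only on $\Omega(0)$ and $J$.

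After the substitution $t=s^{13}$, the unperturbed system with input (4) is smooth in $s$. All the functions above therefore have Taylor expansions in $t^{1/13}$. Write $f[\nu]$ for the coefficient of $t^\nu$ in $f$, and set
$$M=J^{-1},\quad\alpha_i=Me_i,\quad b=y[0]=\ell[0],\quad\Pi=\mathbf I_3-bb^\top,\quad c_i=\frac1{(1+\beta_i)(2+\beta_i)}.$$

**Lemma 2.** One has $\ell[\nu]=0$ for non-integer $\nu<4$, and
$$y[2+\beta_i]=ac_i\,b\times\alpha_i, \tag{6}$$
$$y[3+\beta_i]=ac_i\left(y[1]\times\alpha_i-\frac{b\times M\big((D\Omega(0))\times\alpha_i\big)}{3+\beta_i}\right), \tag{7}$$
$$\ell[4+\beta_i]=\frac{ac_i\,\Im(0)\,\Pi(\alpha_i\times e_3)}{(3+\beta_i)(4+\beta_i)|q(0)|}, \tag{8}$$
$$y[4+\beta_i+\beta_k]=a^2c_{ik}(Z_{ik}+Z_{ki}). \tag{9}$$
Here the $c_{ik}$ are positive numerical constants, and
$$Z_{ik}=\frac{b\times M(e_i\times\alpha_k)}{3+\beta_i+\beta_k}+\frac{\alpha_k\times(\alpha_i\times b)}{2+\beta_i}.$$

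The computation is in Appendix A. Formula (7) is what replaces the gyroscope. It is affine in the angular velocity, and the unknown translation enters only through the measured coefficients $b$ and $y[1]$.

*Proof of Theorem 1.* Take $T\le1$ so small that flights from $K$ stay uniformly away from the landmarks on $[0,T]$. Define
$$\|f\|_a=\sum_{\nu<7,\ \nu\in\mathbb Z}|f[\nu]|+\frac1a\sum_{\nu<7,\ \nu\notin\mathbb Z}|f[\nu]|.$$
Since $a\le1$, this seminorm is submultiplicative for matrix products and cross products.

The coefficients involved are smooth functions of $X$, $\theta$, $a$ and finitely many derivatives of $u_0$ at $0$, all of which range over compact sets. The non-integer coefficients vanish at $a=0$, so each is $a$ times a smooth function. Hence, uniformly in $a$, the functions $\Phi,F,q,\ell,y$ are bounded in $\|\cdot\|_a$, and $\Phi,F$ are Lipschitz functions of $(\Omega(0),J)$ in this seminorm.

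Put $\Lambda=\max_j\|y_j-\hat y_j\|_a$. We first prove
$$\operatorname{dist}(X,\hat X)+|\theta-\hat\theta|\le C\Lambda, \tag{10}$$
with $C$ independent of $a$ in case (ii).

*Inertia.* This step is needed only in case (i), where $a$ is fixed. By (6), $|\Pi(\hat M-M)|\le C\Lambda$. Since $\hat M-M$ is symmetric,
$$\hat M=M+\kappa bb^\top+O(\Lambda),\qquad\kappa=b^\top(\hat M-M)b.$$
Replacing $M$ by $M+\kappa bb^\top$ changes $Z_{ik}$ by exactly $\kappa b_k\zeta_{ik}$, where $b_k=e_k^\top b$ and
$$\zeta_{ik}=\frac{b\times M(e_i\times b)}{3+\beta_i+\beta_k}+\frac{\Pi\alpha_i}{2+\beta_i}.$$
Thus (9) gives $|\kappa|\,|b_k\zeta_{ik}+b_i\zeta_{ki}|\le C\Lambda$ for all $i,k$.

Since $\operatorname{Tr}(\Pi M)>0$, some $i$ satisfies $e_i^\top\Pi Me_i>0$. For this $i$ and every $k$,
$$e_i^\top\zeta_{ik}=\frac{(e_i\times b)^\top M(e_i\times b)}{3+\beta_i+\beta_k}+\frac{e_i^\top\Pi Me_i}{2+\beta_i}>0.$$
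If $b_i\neq0$, take $k=i$. Otherwise take any $k$ with $b_k\ne0$. In both cases $b_k\zeta_{ik}+b_i\zeta_{ki}\ne0$. Compactness in $(b,M)$ gives $|\kappa|\le C\Lambda$, and so $|J-\hat J|\le C\Lambda$.

*Angular velocity.* Divide (7) by $a$ and subtract its counterpart for the second flight. With $w=D(\Omega(0)-\hat\Omega(0))$, this gives
$$|b\times M(w\times\alpha_i)|\le C\Lambda,\qquad i=1,2,3.$$
For any $w\ne0$, the vectors $M(w\times\alpha_i)$ span a plane, so they are not all parallel to $b$. The three expressions therefore define an injective linear map of $w$. Compactness and the invertibility of $D$ give $|\Omega(0)-\hat\Omega(0)|\le C\Lambda$. Using $\ell=\Phi^\top y$, we conclude that
$$\|\Phi-\hat\Phi\|_a+\|F-\hat F\|_a+\|\ell-\hat\ell\|_a\le C\Lambda.$$

*Translation and mass.* With the rotation known, the remaining problem is linear, as in [3]. From $\ell\times q=\hat\ell\times\hat q=0$,
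$$\ell\times(\pi-\hat\pi)=(\hat\ell-\ell)\times\hat q-\ell\times(F-\hat F).$$
Hence $\|\ell\times(\pi-\hat\pi)\|_a\le C\Lambda$.

Write $\pi-\hat\pi=w_0+w_1t+w_2t^2$. Let $k\in\{0,1,2\}$, and suppose that $|w_l|\le C\Lambda$ for $l<k$. Take the coefficients of $t^k$ and $t^{k+4+\beta_i}$ in $\ell\times(\pi-\hat\pi)$. No $w_l$ with $l>k$ contributes, because $\ell$ has no non-integer terms below order four. Therefore
$$|b\times w_k|+\sum_i\big|a^{-1}\ell[4+\beta_i]\times w_k\big|\le C\Lambda.$$
The vectors $\alpha_i\times e_3$ span a plane. So at least one $\Pi(\alpha_i\times e_3)$ is nonzero, and it is orthogonal to $b$. Moreover, $\Im(0)/|q(0)|$ is bounded below. By (8) and compactness, $|w_k|\le C\Lambda$. This holds for $k=0,1,2$ by induction.

Since $|\pi[2]|=mg/2$, we get $|m-\hat m|\le C\Lambda$. By (5), the initial values of $Re_3$, $RV$ and every $R(p_j-P)$ then agree with their hatted counterparts to within $C\Lambda$.

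*Attitude.* If $H$ is trivial, some $p_j$ is not parallel to $e_3$. Then $R$ and $\hat R$ agree to within $C\Lambda$ on the basis $e_3,\ p_j,\ e_3\times p_j$. If $H$ is a circle, $\hat R^\top R$ moves $e_3$ by at most $C\Lambda$, so it is within $C\Lambda$ of a rotation about $e_3$. We remove that rotation by acting on $\hat X$ with $H$. In both cases $|R-\hat R|\le C\Lambda$, and the bounds on $P$ and $V$ follow. This proves (10).

*From coefficients to measurements.* Let $f(s)=\big(y_j(s^{13})-\hat y_j(s^{13})\big)_j$ on $[0,T^{1/13}]$. Then
$$\Lambda\le Ca^{-1}\max_{k\le90}|f^{(k)}(0)|.$$
In case (i), $f$ is jointly analytic in $s$ and $(X,\hat X,\theta,\hat\theta)$. In the quasi-periodic case of (ii), it is jointly analytic in $s$, in $(X,\hat X,\theta)$, in $a\in[0,a_*]$, and in the phase $\mu t_0$. The phase ranges in the closure of $\{\mu t:t\ge0\}$, which is compact. In both cases Lemma 1 gives $\Lambda\le Ca^{-1}\Delta$, as required.

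In the general case of (ii), smooth dependence on initial data and $H$-invariance give $\|f\|_{C^r}\le C_r\operatorname{dist}(X,\hat X)$ for every $r$, uniformly in $a$, $\theta$ and $t_0$. By (1) and (10),
$$\operatorname{dist}(X,\hat X)\le Ca^{-1}\Delta^{1-90/r}\operatorname{dist}(X,\hat X)^{90/r}.$$
Taking $r$ large proves (ii). ∎

### B. The observer

The controller runs in cycles that start at times $0=t_0<t_1<\cdots$. On $[t_k,t_k+1]$ it applies the time-shifted probe (4) with amplitude $a_k$. In cycle $0$ the nominal input is $u_h$ and $a_0=a_*$. In later cycles the nominal input is $u_d^{\hat\theta}$, where $\hat\theta$ is the estimate from cycle $0$.

For a candidate $(\hat X,\hat\theta)$, let $\hat z_j(t)$ be the landmark vectors of the unperturbed flight from $\hat X$ under the applied input. Define
$$\mathcal J=\max_j\sup_{[t_k,t_k+1]}\Big|\hat z_j-|\hat z_j|\,\bar y_j\Big|+\varepsilon\rho(\hat X),\qquad\rho(X)=|X|+\sum_j|P-p_j|^{-1}. \tag{11}$$
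The observer returns any candidate with $\mathcal J\le\inf\mathcal J+\varepsilon$, and we call its state $\hat X_k$. In cycle $0$ the infimum is over $\mathcal M_0\times\Theta$. Afterwards $\hat\theta$ is frozen.

**Lemma 3.** Let $X(t_k)$ lie in a compact set $K\subset\mathcal M_0$. If $k\ge1$, suppose also that $|\theta-\hat\theta|\le C_0\varepsilon$. Then $\hat X_k$ lies in a compact subset of $\mathcal M_0$ depending only on $K$ and $C_0$. For $k=0$,
$$\operatorname{dist}(X(0),\hat X_0)+|\theta-\hat\theta|\le C\varepsilon.$$
For $k\ge1$, the unperturbed flights from $X(t_k)$ and $\hat X_k$ with parameter $\hat\theta$ satisfy $\Delta\le C\varepsilon$. Hence, with $\eta$ as in Theorem 1(ii),
$$\operatorname{dist}(X(t_k),\hat X_k)\le C\varepsilon a_k^{-1-\eta}.$$

*Proof.* Use the comparison candidate $(X(0),\theta)$ if $k=0$, and $(X(t_k),\hat\theta)$ otherwise. By (G), its predictions satisfy $|\hat z_j-z_j|\le C\varepsilon$. The inequality
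$$\big|\hat z_j-|\hat z_j|y_j\big|\le2|\hat z_j-z_j|$$
holds even when $z_j=0$. So the comparison candidate, and hence the returned one, has $\mathcal J\le C\varepsilon$.

If $\varepsilon>0$, then $\rho(\hat X_k)\le C$, which defines a compact subset of $\mathcal M_0$. On a fixed short initial interval, $|\hat z_j|$ is then bounded below for both candidates. Both predicted bearings are within $C\varepsilon$ of $\bar y_j$ there, so $\Delta\le C\varepsilon$ and Theorem 1 applies.

If $\varepsilon=0$, both candidates fit exactly. Theorem 1, applied to the set consisting of their two states, shows that they coincide up to $H$. ∎

## V. Observer-based Controller Scheme

The next lemma rests on the differential flatness of (2) [16]. It is proved in Appendix B.

**Lemma 4.** There are $r,C>0$ and a rule assigning to each $(\tau,X,\theta)$ a duration $S$ and an input in $\mathcal U$, with the following properties.

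- The unperturbed flight from $X$ at time $\tau$ reaches $X_d(\tau+S)$ at time $\tau+S$.
- $S$ is bounded for $X$ in a compact set, uniformly in $\tau$ and $\theta$.
- If $|X-X_d(\tau)|\le r$, then $S=1$ and the flight stays within $C|X-X_d(\tau)|$ of $X_d$.

Decrease $a_*$ so that probing an unperturbed flight that starts on $X_d$, with nominal input $u_d^\theta$, moves it by at most $r/2$.

In cycle $k$, the *model flight* is the unperturbed flight from $\hat X_k$ with parameter $\hat\theta$ and the applied input. At time $t_k+1$, the controller moves the model state by the element of $H$ that brings it closest to $X_d(t_k+1)$. It then applies the input that Lemma 4 assigns to this state and $\hat\theta$. The end of that input is $t_{k+1}$. No bound on the initial state is used.

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $\eta\in(0,1)$, or $\eta=0$ if $X_d$ is analytic quasi-periodic. For every compact $K\subset\mathcal M_0$ there are $\delta,C>0$ with the following property.

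Let $X(0)\in K$ and $\theta\in\Theta$, and let the perturbations have size $\varepsilon$. Suppose that $a_*=a_0\ge a_1\ge\cdots>0$ and that $\delta_k:=\varepsilon a_k^{-1-\eta}\le\delta$ for all $k$. Then the input stays in $\mathcal U$, $t_1\le C$, and for $k\ge1$,
$$t_{k+1}=t_k+2,\qquad\operatorname{dist}(X(t),X_d(t))\le C(a_k+\delta_k)\quad\text{on }[t_k,t_{k+1}]. \tag{12}$$
In particular:

(i) If $\varepsilon=0$ and $a_k=a_*e^{-2\lambda k}$, with any $\lambda>0$, the error is $O(e^{-\lambda t})$ from every initial state in $\mathcal M_0$.

(ii) If $\varepsilon>0$ is sufficiently small, depending on $K$, and $a_k=\sqrt\varepsilon$ for $k\ge1$, the error is at most $C\varepsilon^{(1-\eta)/2}$ for $t\ge t_1$.

*Proof.* The input lies in $\mathcal U$ by construction. Note that $\varepsilon\le\delta_0\le\delta_1\le\cdots$. Choose $r_0>0$ so that the closed $r_0$-neighborhood $K_0$ of the range of $X_d$, measured by $\operatorname{dist}$, is compact in $\mathcal M_0$.

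In cycle $0$, Lemma 3 bounds the state and parameter errors by $C_0\varepsilon$ and places $\hat X_0$ in a compact set. By Lemma 4, $t_1\le C$. The model flight ends on the $H$-orbit of $X_d(t_1)$, so (G) gives $\operatorname{dist}(X(t_1),X_d(t_1))\le C_1\delta_0$.

Suppose that $k\ge1$ and $X(t_k)\in K_0$. By Lemmas 3 and 4, cycle $k$ has bounded length. By Lemma 3 and (G), the true and model flights stay within $C\delta_k$ of each other throughout the cycle. These constants depend only on $K_0$ and $C_0$. After enlarging $C_1$ once,
$$\operatorname{dist}(X(t_{k+1}),X_d(t_{k+1}))\le C_1\delta_k.$$
Taking $C_1\delta\le r_0$ gives $X(t_k)\in K_0$ for all $k\ge1$ by induction.

It follows that $\operatorname{dist}(\hat X_k,X_d(t_k))\le C\delta_k$ for $k\ge1$. During the probe, the model flight is thus within $C\delta_k$ of the probed flight from $X_d(t_k)$ with parameter $\hat\theta$. The latter is within $\min(Ca_k,r/2)$ of $X_d$. For small $\delta$ the last property in Lemma 4 applies. The cycle then has length $2$, and the model flight stays within $C(a_k+\delta_k)$ of $X_d$. So does the true flight, which proves (12). Statements (i) and (ii) follow by substitution. ∎

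**Remark 1.** Without perturbations, tracking of the full state from every initial state in $\mathcal M_0$ is possible if and only if the landmarks do not all lie on one vertical line. Theorem 2 gives sufficiency. Conversely, for $h\in H$ other than the identity, $X(t)$ and $hX(t)$ produce the same measurements while their attitudes stay a fixed distance apart.

## VI. Optimal Hovering Accuracy

Let $X_d=(R_d,0,P_d,0)\in\mathcal M_0$ with $R_d^\top e_3=e_3$, and put $q_j=p_j-P_d$.

**Definition 1.** The configuration is *critical* if there is a nonzero $(\omega,v)\in\mathbb R\times\mathbb R^3$ with
$$(v+\omega\,e_3\times p_j)\times q_j=0\qquad\text{for all }j. \tag{13}$$

This says that an infinitesimal motion in $G$ leaves every bearing unchanged. It is the vertical-axis case of the classical degeneracy of camera resection; compare [17].

One landmark is always critical, and so is every configuration with nontrivial $H$. For two landmarks, eliminating $v$ shows that criticality is equivalent to
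$$(q_1\times q_2)^\top\big(e_3\times(p_1-p_2)\big)=0.$$
Thus two distinct markers on level ground are non-critical from every point above the ground.

**Theorem 3.** Let Assumption 1 hold. Put $E(\varepsilon)=\sqrt\varepsilon$ if the configuration is critical, and $E(\varepsilon)=\varepsilon$ otherwise.

(i) For every compact $K\subset\mathcal M_0$ there is $C$ such that, for all sufficiently small $\varepsilon>0$, the controller of Section V with suitable amplitudes achieves
$$\limsup_{t\to\infty}\operatorname{dist}(X(t),X_d)\le CE(\varepsilon)$$
for all $X(0)\in K$, all $\theta\in\Theta$, and all perturbations of size $\varepsilon$.

(ii) There is $c>0$ such that the following holds for all sufficiently small $\varepsilon>0$. Take any $X(0)$, any $\theta\in\Theta$, and any causal map from measurements to inputs whose unperturbed closed loop has a solution on $[0,\infty)$. Then some closed-loop flight from $X(0)$, with perturbations of size $\varepsilon$, satisfies
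$$\limsup_{t\to\infty}\operatorname{dist}(X(t),X_d)\ge cE(\varepsilon).$$
The controller may know $X(0)$, $\theta$ and $\varepsilon$, and its inputs need not be bounded.

*Proof of (i).* The critical case is Theorem 2(ii) with $\eta=0$. Suppose that the configuration is non-critical, so $H$ is trivial.

Write $R^\top=\exp([\varphi]_\times)R_d^\top$ and $P=P_d+x$. The linearization at hover is
$$\ddot\varphi=0,\qquad\ddot x=-g\,\varphi\times e_3.$$
The $j$th linearized bearing vanishes exactly when $(x+\varphi\times q_j)\times q_j=0$. The system matrix is nilpotent, so a nonzero unobservable subspace would contain a nonzero equilibrium. At an equilibrium $\varphi=\omega e_3$, and then $v=x-\omega e_3\times P_d$ would give a nonzero solution of (13). The linearization is therefore observable on every interval.

Hence the derivative of the map $X\mapsto(y_j)_j\in C([0,T])$ is injective at $X=X_d$, $a=0$. This derivative is continuous in $(X,a,\hat\theta)$. So there is $r_1>0$ such that, uniformly in $\hat\theta\in\Theta$,
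$$|X-\hat X|\le C\Delta\quad\text{whenever}\quad|X-X_d|,\ |\hat X-X_d|,\ a\le r_1. \tag{14}$$

Take $a_k=L\varepsilon$ for $k\ge1$, so that $\delta_k=1/L$. Fix $L$ large, and then let $\varepsilon$ be small. The proof of Theorem 2 places $X(t_k)$ and $\hat X_k$ within $C/L\le r_1$ of $X_d$. Lemma 3 and (14) now improve the estimation error to $C\varepsilon$. Repeating that proof with $\varepsilon$ in place of $\delta_k$ gives the bound $C(L+1)\varepsilon$.

*Proof of (ii).* Let $X$ be the unperturbed closed-loop flight. We may assume that $\operatorname{dist}(X(t),X_d)\le\sqrt\varepsilon$ after some time $t_*$, since otherwise $X$ itself proves the claim.

Fix $(\omega,v)\ne0$, and let $\xi(x)=v+\omega e_3\times x$. Let $\gamma_\sigma\in G$ be the flow of $\xi$, with rotational part $Q_\sigma$. For a smooth function $\sigma(t)$ vanishing on $[0,t_*]$, define $\tilde X$ by
$$\tilde R=RQ_\sigma^\top,\quad\tilde\Omega=\Omega+\dot\sigma\omega Re_3,\quad\tilde P=\gamma_\sigma(P),\quad\tilde V=Q_\sigma\big(V+\dot\sigma\xi(P)\big).$$
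Differentiation shows that $\tilde X$ solves (2) with the same input as $X$ and with
$$\begin{aligned}d_1&=\omega J(\ddot\sigma Re_3-\dot\sigma\,\Omega\times Re_3)+J\Omega\times\Omega-J\tilde\Omega\times\tilde\Omega,\\ d_2&=Q_\sigma\big(\ddot\sigma\,\xi(P)+2\dot\sigma\omega\,e_3\times V+\dot\sigma^2\omega\,e_3\times\xi(P)\big).\end{aligned}$$
After $t_*$ we have $|\Omega|,|V|\le\sqrt\varepsilon$ and $|P|\le|P_d|+1$. Therefore
$$|d_1|+|d_2|\le C\big(|\ddot\sigma|+\sqrt\varepsilon\,|\dot\sigma|+\dot\sigma^2\big). \tag{15}$$
Choose the noise $n_j=y_j(X)-y_j(\gamma_\sigma X)$. The controller then receives the same signal along $\tilde X$ as along $X$, so $\tilde X$ is a closed-loop flight. Below, $\kappa>0$ is a small constant independent of $\varepsilon$ and of the controller.

*Case 1: $H$ is a circle.* Take $(\omega,v)=(1,0)$, so that $n_j=0$. Increase $\dot\sigma$ from $0$ to $\kappa\sqrt\varepsilon$ with $|\ddot\sigma|\le\kappa\varepsilon$, and then keep it constant. By (15), the disturbances have size $\varepsilon$. Eventually $|\tilde\Omega|+|\Omega|\ge\kappa\sqrt\varepsilon$.

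*Case 2: $H$ is trivial.* Increase $\sigma$ from $0$ to $\bar\sigma=\kappa E(\varepsilon)$ so slowly that (15) is at most $\varepsilon$, and then keep it constant.

In the non-critical case, any fixed $(\omega,v)$ gives $|n_j|\le C\bar\sigma\le\varepsilon$. In the critical case, take $(\omega,v)$ from (13). Then $\partial_\sigma y_j(\gamma_\sigma X)$ vanishes at $(\sigma,X)=(0,X_d)$, so
$$|n_j|\le C\bar\sigma\big(\bar\sigma+|X-X_d|\big)\le C\kappa(\kappa+1)\varepsilon\le\varepsilon.$$
The curve $\sigma\mapsto\gamma_\sigma X_d$ has nonzero derivative at $0$, and $\gamma_\sigma$ is an isometry. So eventually
$$|\tilde X-X_d|+|X-X_d|\ge|\gamma_{\bar\sigma}X_d-X_d|\ge\bar\sigma/C.$$

In each case, one of $X$ and $\tilde X$ has ultimate error at least $cE(\varepsilon)$. ∎

Theorem 2(i) lets the probe decay, whereas Theorem 2(ii) keeps it on. With one landmark, no design can combine exact convergence with robustness.

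**Proposition 1.** Let $N=1$. Suppose that a causal controller has an unperturbed closed-loop flight with $\operatorname{dist}(X(t),X_d)\to0$, where $X_d$ is a hover. Then, for every $\varepsilon>0$, it has a closed-loop flight from the same initial state, with perturbations of size $\varepsilon$, whose position tends to infinity.

*Proof.* We have $V\to0$ and $|P|\to|P_d|>0$. Let $\bar P(t)=\int_0^1P(t+\tau)\phi(\tau)\,d\tau$, where $\phi$ is smooth, is supported in $(0,1)$, and has integral one. Then $\bar P-P$, $\dot{\bar P}$ and $\ddot{\bar P}$ tend to zero.

Keep the attitude and the input, and set $\tilde P=P+\sigma\bar P$. This is a flight with
$$d_1=0,\qquad d_2=\ddot\sigma\bar P+2\dot\sigma\dot{\bar P}+\sigma\ddot{\bar P}.$$
Let $\sigma\ge0$ vanish until a time $t_*$ and then increase to infinity so slowly that $|d_2|\le\varepsilon$. The point $\tilde P/(1+\sigma)$ is within $|\bar P-P|$ of $P$. Since $p_1=0$, the two bearings differ by at most $2|\bar P-P|/|P|$, which is below $\varepsilon$ after a sufficiently late $t_*$. Noise of size $\varepsilon$ can therefore make the two measured signals identical, while $|\tilde P|\to\infty$. ∎

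## VII. Implementation Steps

**Step 1.** Set $k=0$, $t_0=0$ and $a_0=a_*$.

**Step 2** (Probe). Apply (4) for one time unit and record the bearings. Use $u_h$ as nominal input if $k=0$, and $u_d^{\hat\theta}$ otherwise.

**Step 3** (Fit). Minimize (11) to within $\varepsilon$. Include mass and inertia among the unknowns only if $k=0$.

**Step 4** (Steer). Propagate the estimate to the present time, align it by $H$, and apply the input of Appendix B.

**Step 5** (Amplitude). If $\varepsilon=0$, set $a_{k+1}=e^{-2\lambda}a_k$. Otherwise set $a_{k+1}=\sqrt\varepsilon$, or $L\varepsilon$ at a non-critical hover. Increase $k$ and return to Step 2.

## VIII. Conclusion

For the rigid-body model (2) under Assumptions 1 and 2, flight without inertial sensors requires neither pose reconstruction nor exact knowledge of mass and inertia. One bearing suffices up to the unavoidable vertical rotation, and two bearings to landmarks on different verticals suffice for the full state. At a critical hover, a probe of amplitude $a$ costs an error of order $a$ and guarantees an estimation error $O(\varepsilon/a)$. No causal controller improves on the order $\sqrt\varepsilon$ that balances the two.

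The results concern what is achievable in this model. The fit (11) is nonconvex, the constants are not computed, and the admissible $\varepsilon$ depends on the set of initial states. Theorem 2(i) asserts convergence and not Lyapunov stability, since the probe also moves a vehicle that starts on the desired trajectory. Motor dynamics, field-of-view limits and collision avoidance are not treated.

## Appendix A: Proof of Lemma 2

Each Taylor coefficient is a polynomial in $a$. Write $\Omega=\sum_ra^r\Omega^{(r)}$ as a formal series, and likewise for the other functions. Terms of degree $r$ have exponents in $\beta_{i_1}+\cdots+\beta_{i_r}+\mathbb Z_{\ge0}$. Induction in (2) and (5) shows that, for $r\ge1$, these exponents exceed $2r-1$ in $\Omega$, $2r$ in $\Phi$, and $2r+2$ in $q$ and $\ell$.

This proves the first assertion of the lemma. By the choice of the $\beta_i$, it also shows that only degree one contributes to (6)–(8). Only the leading part of $\Phi^{(2)}b$ contributes to (9).

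*Degree one.* Put $A\alpha=M\big(J\alpha\times\Omega(0)+J\Omega(0)\times\alpha\big)$. Euler's equation gives
$$\Omega^{(1)}=\sum_i\left(\frac{\alpha_i\,t^{1+\beta_i}}{1+\beta_i}+c_iA\alpha_i\,t^{2+\beta_i}\right)+O(t^3).$$
The kinematics give $\Phi^{(1)}=-[\varphi]_\times\Phi^{(0)}$, where $\dot\varphi=\Omega^{(1)}-\Omega^{(0)}\times\varphi$ and $\varphi(0)=0$. For symmetric $J$,
$$J(v\times w)+Jv\times w+v\times Jw=\operatorname{Tr}(J)\,v\times w,$$
as one checks on an eigenbasis. Hence $\Omega(0)\times\alpha-A\alpha=M\big((D\Omega(0))\times\alpha\big)$, and
$$\varphi=\sum_ic_i\left(\alpha_i\,t^{2+\beta_i}-\frac{M\big((D\Omega(0))\times\alpha_i\big)}{3+\beta_i}\,t^{3+\beta_i}\right)+O(t^4).$$
Since $y^{(1)}=y^{(0)}\times\varphi+O(t^4)$, formulas (6) and (7) follow.

By (5), $\ddot q^{(1)}=\Im\,\Phi^{(0)\top}(\varphi\times e_3)$. The derivative of $q\mapsto q/|q|$ at $q(0)$ is $\Pi/|q(0)|$. Two integrations give (8).

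*Degree two.* Keeping only the leading terms,
$$J\dot\Omega^{(2)}=J\Omega^{(1)}\times\Omega^{(1)}+O(t^3),\qquad\dot\Phi^{(2)}=-[\Omega^{(2)}]_\times+[\Omega^{(1)}]_\times[\varphi]_\times+O(t^4).$$
Using $J\alpha_i=e_i$, we obtain
$$\dot\Phi^{(2)}b=\sum_{i,k}\frac{Z_{ik}\,t^{3+\beta_i+\beta_k}}{(1+\beta_i)(1+\beta_k)}+O(t^4).$$
One integration gives (9). ∎

## Appendix B: Proof of Lemma 4

Let $W(v,w)$ be the smallest rotation taking the direction of $v$ to that of $w$. It is smooth for nonzero vectors that are not opposite. Given smooth curves $\bar R(t)$ and $P(t)$, define
$$R^\top=W\big(\bar R^\top e_3,\ ge_3-\ddot P\big)\,\bar R^\top. \tag{16}$$
Where this is defined, $(R,P)$ is the pose of an unperturbed flight. Its thrust is $m|ge_3-\ddot P|$, and its torque is read from (2). The state and input are smooth functions of the derivatives of $\bar R$ up to order two and of $P$ up to order four. Fix a smooth function $\chi:[0,1]\to[0,1]$ equal to $1$ near $0$ and to $0$ near $1$.

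*Near the trajectory.* Let $X^\circ$ be the unperturbed flight from $X$ with input $u_d^\theta$. On $[\tau,\tau+1]$ it is within $C|X-X_d(\tau)|$ of $X_d$ in $C^4$. With $\chi=\chi(t-\tau)$, apply (16) to
$$P=P_d+\chi\,(P^\circ-P_d),\qquad\bar R=\exp\big(\chi\log(R^\circ R_d^\top)\big)R_d.$$
The resulting flight equals $X^\circ$ near $\tau$ and $X_d$ near $\tau+1$. Its state and input are within $C|X-X_d(\tau)|$ of the desired ones. By Assumption 2, the input lies in $\mathcal U$ if $r$ is small, uniformly in $\tau$ and $\theta$.

*Elsewhere.* First steer to the hover $X_h=(\mathbf I_3,0,P_d(0),0)$ in three phases, each with its own time origin.

1. Apply $\Im=mg$ and $\mathcal T=-\kappa J\Omega/|J\Omega|$, with a small fixed $\kappa>0$, until $\Omega=0$. Since $|J\Omega|$ decreases at rate $\kappa$, this takes finite time.
2. Write the attitude as $\exp([w]_\times)$ with $|w|$ at most a half turn. Keep $\Im=mg$ and follow $R=\exp(\chi(t/S_2)[w]_\times)$ for a time $S_2$. The torque is $O(S_2^{-2})$.
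3. From the resulting state $(\mathbf I_3,0,P_1,V_1)$, apply (16) for a time $S_3$ with $\bar R=\mathbf I_3$ and
$$P=P_d(0)+\chi(t/S_3)\big(P_1-P_d(0)+tV_1\big).$$
For $S_3\ge1$, the derivatives of $P$ of orders two to four are at most $C(|P_1|+|V_1|)/S_3$.

Take $S_2$ to be a large constant and $S_3$ a large multiple of $1+|P_1|+|V_1|$. All inputs are then close enough to $(mg,0)$ to lie in $\mathcal U$. The total time is bounded on compact sets, uniformly in $\theta$.

Finally, the unperturbed equations are invariant under reversing time and the signs of $\Omega$ and $V$. The states $(R_d,-\Omega_d,P_d,-V_d)(t)$ lie in a compact set, so all can be steered to $X_h$ in one common time $S'$, waiting at $X_h$ if necessary. Reversing these flights leads from $X_h$ to any prescribed $X_d(t)$ in time $S'$. Choosing $t$ to be the arrival time completes the construction. ∎
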